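# Generic Finiteness of Bivirus SIS Equilibria over Hypergraphs: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the equilibria of the competitive bivirus susceptible-infected-susceptible (SIS) model on a hypergraph, with positive healing rates and irreducible pairwise interaction matrices. A theorem of Gracy, Anderson, Ye and Uribe says that, for almost all healing rates, or for almost all pairwise interaction matrices, the coexistence equilibria are finite in number and have nonsingular Jacobians. We give a short, self-contained proof that needs no transversality theorem, Sard's theorem or Bézout's theorem. A count of monomials shows that each coordinate of an equilibrium is, generically, a simple root of a polynomial determined by the parameters. Being a root gives finiteness, and being a simple root gives nonsingularity. The same argument covers the equilibria at which a virus is absent, and places the exceptional parameters in the zero set of one nonzero polynomial.

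## I. Introduction

When two viruses compete for the same hosts, both may die out, one may exclude the other, or the two may persist together. Networked bivirus SIS models represent these outcomes as equilibria of a system of differential equations. For special parameter values the equilibria form a continuum [1]. Convergence results and index counts for these models therefore begin by showing that, for typical parameters, the equilibria are finitely many and nondegenerate.

For pairwise interactions, Ye, Anderson and Liu [1] obtained generic finiteness through algebraic geometry. Anderson and Ye [2] added nondegeneracy using differential topology, and the Parametric Transversality Theorem was applied to three viruses in [3]. Infection can also be passed on in groups, through higher-order interactions (HOI). A single-virus model with HOI was analyzed in [4], and a bivirus model by Cui et al. [5]. For the latter, Gracy, Anderson, Ye and Uribe [6, Theorem 1] established the result that is the subject of this paper. Their proof rests on parametric transversality, and so on Sard's theorem, together with a rank calculation from [2]. Transversality gives only isolated equilibria, so finiteness needs a further step; see Remark 2.

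Similar questions have been studied for general parametrized systems. Feliu, Henriksson and Pascual-Escudero [7] parametrize the set of parameter–solution pairs rationally, and then use the theorem on dimensions of fibers and Sard's theorem. Müller [8] allows real exponents, and combines Sard's theorem with an analysis of the boundary. All these approaches pass through a substantial theorem of topology or algebraic geometry. We show that the bivirus model needs only linear algebra and the chain rule. Our contributions are the following; both results assume positive healing rates and irreducible pairwise interaction matrices.

i) We prove both parts of [6, Theorem 1] from first principles, with a single argument for finiteness and nondegeneracy. The exceptional set is shown to lie in an algebraic hypersurface; see Theorem 1.

ii) We obtain the same conclusions for all equilibria, including the disease-free and single-virus ones; see Theorem 2.

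The ingredients have well-known sources. The choice of which parameters to vary follows [2], [6], and solving the equations for parameters is the idea behind the parametrization in [7]. Lemma 2 is the classical fact that $m+1$ rational functions of $m$ variables are algebraically dependent; Perron's quantitative form is recalled in [9, Theorem 4]. The statement of Lemma 3 is also classical, being a case of generic finiteness and generic smoothness in characteristic zero [10, Section III.10]. Differentiating a relation of least degree is the device in the textbook proof of the Jacobian criterion [11, Section 3.10]. What we add is their assembly into a complete elementary proof for this model. No result from these references is assumed.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\mathbf 0$ and $\mathbf 1$ for the vectors of zeros and ones. Vector inequalities are entrywise, with $\gg$ meaning strict inequality in every entry. The diagonal matrix with diagonal $v$ is $\operatorname{diag}(v)$, and $\Phi'$ is the Jacobian matrix of a map $\Phi$.

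A statement holds for *generic* $\theta\in\mathbb R^m$ if there is a nonzero polynomial $r$ such that it holds whenever $r(\theta)\ne0$. The zero set of such an $r$ has Lebesgue measure zero, and so has empty interior. Finitely many generic statements hold together generically, as one sees by multiplying their polynomials.

A function on a nonempty open set $U\subseteq\mathbb R^m$ is *rational* if it is a quotient of polynomials whose denominator has no zero in $U$. Sums and products of rational functions are rational. Since a nonzero polynomial cannot vanish on all of $U$, if $gh\equiv0$ and $h\not\equiv0$, then $g\equiv0$.

## II. Problem Formulation

### A. Model

There are $n$ population nodes. Let $x_i^k$ be the fraction of node $i$ infected with virus $k\in[2]$, and let $s_i=1-x_i^1-x_i^2$ be the susceptible fraction. With $x=(x^1,x^2)\in\mathbb R^{2n}$, the model of [5], in the form studied in [6], is $\dot x=f(x)$, where

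$$
f_i^k(x)=-\delta_i^kx_i^k+s_i\Big(\beta_1^k\sum_{j=1}^n a_{ij}^kx_j^k+\beta_2^k\sum_{j,\ell=1}^n b_{ij\ell}^kx_j^kx_\ell^k\Big). \tag{1}
$$

The healing rates form the matrix $D^k=\operatorname{diag}(\delta_1^k,\dots,\delta_n^k)$. The matrices $A^k=[a_{ij}^k]$ and $B_i^k=[b_{ij\ell}^k]$ hold the strengths of the pairwise interactions and of the HOI, and $\beta_1^k>0$ and $\beta_2^k\ge0$ are the corresponding infection rates. We keep the assumptions of [6].

**Assumption 1.** All healing rates are positive, and all the matrices $A^k$ and $B_i^k$ are nonnegative.

**Assumption 2.** Both $A^1$ and $A^2$ are irreducible.

The state space and its interior are

$$
\mathcal D=\{x: x^1,x^2,s\ge\mathbf 0\},\qquad \mathcal X=\{x: x^1,x^2,s\gg\mathbf 0\}.
$$

An equilibrium in $\mathcal D$ is a *coexistence equilibrium* if $x^1\neq\mathbf 0$ and $x^2\ne\mathbf 0$, and a *boundary equilibrium* if exactly one of $x^1,x^2$ is zero. The origin is the *disease-free equilibrium* (DFE). An equilibrium is *nondegenerate* if the Jacobian $J=\partial f/\partial x$ is nonsingular there.

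### B. Problem Statements

We let a vector $\theta\in\mathbb R^m$ of *free parameters* vary, and fix all other data. There are two settings.

- **(H)** The free parameters are the $2n$ healing rates.
- **(I)** The free parameters are the entries of $A^1,A^2$ in a prescribed set of positions, with at least one position in each row of each matrix. The remaining entries of $A^1,A^2$ are zero.

In setting (I) one may prescribe all $2n^2$ positions. One may also prescribe the edges of any two strongly connected graphs (self-loops, if $n=1$), so that only the weights of existing edges vary. In each setting we ask two questions.

i) For generic $\theta$, are the coexistence equilibria finitely many and nondegenerate?

ii) Does this remain true when the DFE and the boundary equilibria are included?

### C. Preliminary Lemmas

The first lemma locates the equilibria. It is [6, Lemma 1], and we include its proof.

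**Lemma 1.** *Under Assumptions 1 and 2, every equilibrium in $\mathcal D$ has $s\gg\mathbf 0$ and, for each $k$, either $x^k=\mathbf 0$ or $x^k\gg\mathbf 0$.*

*Proof:* If $s_i=0$, then (1) gives $x_i^1=x_i^2=0$, so $s_i=1$, which is absurd. Hence $s\gg\mathbf 0$. If $x_i^k=0$, then (1) forces $x_j^k=0$ whenever $a_{ij}^k>0$. By irreducibility, $x^k=\mathbf 0$. $\square$

In the next two lemmas, $U\subseteq\mathbb R^m$ is nonempty and open.

**Lemma 2.** *For any rational functions $g_0,\dots,g_m$ on $U$, there is a nonzero polynomial $P$ with $P(g_0,\dots,g_m)\equiv0$.*

*Proof:* Write $g_j=p_j/q$ with a common denominator, all these polynomials having degree at most $d$. Consider the $(L+1)^{m+1}$ products

$$
q^{(m+1)L}\,g_0^{e_0}\cdots g_m^{e_m},\qquad 0\le e_0,\dots,e_m\le L .
$$

They are polynomials of degree at most $(m+1)Ld$ in $m$ variables, so they lie in a space of dimension at most $((m+1)Ld+1)^m$. For large $L$ their number exceeds this dimension, and they are linearly dependent. Dividing a dependence by $q^{(m+1)L}$ gives $P$. $\square$

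**Lemma 3.** *Let $\Phi:U\to\mathbb R^m$ have rational components.*

*i) If $h\not\equiv0$ is rational on $U$, then for generic $\theta$ it has no zero in $\Phi^{-1}(\theta)$.*

*ii) For generic $\theta$, the set $\Phi^{-1}(\theta)$ is finite, and $\Phi'$ is nonsingular at each of its points.*

*Proof:* A *relation* for a rational function $g$ is a nonzero polynomial $P(\theta,t)$ such that $P(\Phi(w),g(w))=0$ for all $w\in U$. By Lemma 2, every $g$ has a relation.

*Proof of statement i):* Take a relation $P$ for $h$ of least degree in $t$. It is not divisible by $t$: since $h\not\equiv0$, the quotient would be a relation of lower degree. Thus $r(\theta)=P(\theta,0)$ is a nonzero polynomial. If $\Phi(w)=\theta$ and $h(w)=0$, then $r(\theta)=0$.

*Proof of statement ii):* For each coordinate function $w_j$, take a relation $P_j$ of least degree in $t$. If some $P_j$ does not involve $t$, then $\Phi^{-1}(\theta)$ is empty whenever $P_j(\theta)\neq0$, and we are done. Otherwise each $\partial_tP_j$ is a nonzero polynomial of lower degree in $t$, so it is not a relation for $w_j$. That is,

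$$
h_j(w):=\partial_tP_j(\Phi(w),w_j)\not\equiv0 .
$$

By statement i), for generic $\theta$ every $w\in\Phi^{-1}(\theta)$ satisfies

$$
P_j(\theta,w_j)=0,\qquad \partial_tP_j(\theta,w_j)\ne0,\qquad j\in[m]. \tag{2}
$$

So $w_j$ is a simple root of $P_j(\theta,\cdot)$. A polynomial in one variable has finitely many simple roots, and hence $\Phi^{-1}(\theta)$ is finite.

Finally, suppose that $\Phi'(w)v=0$ at such a point $w$. Differentiating the identity $P_j(\Phi(w),w_j)\equiv0$ in the direction $v$ gives $\partial_tP_j(\theta,w_j)\,v_j=0$. By (2), $v_j=0$ for every $j$. $\square$

## III. Finiteness and Nondegeneracy of Coexistence Equilibria

The equilibrium equations are hard to solve for the state, but easy to solve for the parameters. In setting (H), a point $x\in\mathcal X$ is an equilibrium exactly when

$$
\delta_i^k=\frac{s_i}{x_i^k}\Big(\beta_1^k(A^kx^k)_i+\beta_2^k(x^k)^\top B_i^kx^k\Big)\quad\text{for all } i,k. \tag{3}
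$$

The coexistence equilibria thus form a fiber of a rational map, to which Lemma 3 applies. In setting (I) we solve instead for one free entry in each row of $A^1$ and $A^2$. This gives the main result.

**Theorem 1.** *Consider system (1) in setting (H) or (I). There is a nonzero polynomial $r$, depending only on the setting and the fixed data, with the following property. Whenever Assumptions 1 and 2 hold and $r(\theta)\ne0$, the coexistence equilibria are finitely many, and each is nondegenerate. In particular, the exceptional values of $\theta$ form a set of measure zero.*

*Proof:* See the Appendix. $\square$

Theorem 1 answers question i). Settings (H) and (I) give the first and second assertions of [6, Theorem 1], respectively.

**Remark 1.** Lemma 3 depends on the vector field being algebraic. Transversality retains the advantage of giving nondegeneracy for smooth infection terms that are not rational.

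**Remark 2.** The proof in [6] passes from nondegeneracy to finiteness by the boundedness of $\mathcal X$. Since $\mathcal X$ is open, this step also requires ruling out accumulation at its boundary: the zeros of $\sin(1/x)$ in $(0,1)$ are nondegenerate and infinitely many. Bézout's theorem would complete that argument. Here the issue does not arise, because (2) gives finiteness directly.

## IV. Boundary Equilibria and the DFE

Where a virus is absent, the Jacobian is block triangular. One diagonal block is handled by statement ii) of Lemma 3, and the other by statement i).

**Theorem 2.** *Consider system (1) in setting (H) or (I). For generic $\theta$, if Assumptions 1 and 2 hold, then the system has finitely many equilibria in $\mathcal D$, and all are nondegenerate.*

*Proof:* See the Appendix. $\square$

Theorem 2 answers question ii). In [6], finiteness is combined with monotonicity and Hirsch's theorem [12] to study the convergence of trajectories. Theorem 2 supplies the finiteness needed there, for generic parameters. We do not revisit the dynamical part of that argument.

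## V. Examples

Two examples illustrate the two cases in the proof of statement ii) of Lemma 3. We work in setting (H) with $n=1$ and drop the node index. Let $\beta_1^k=\beta_2^k=A^k=1$ and $B^k=b$ for both viruses. Then (3) reads $\delta^k=s(1+bx^k)$.

*Example 1:* Let $b=0$. Then $\delta^1-\delta^2$ is a relation that does not involve $t$, and there is no coexistence equilibrium unless $\delta^1=\delta^2$. If $\delta^1=\delta^2<1$, the whole segment $x^1+x^2=1-\delta^1$ in $\mathcal D$ consists of equilibria. An exceptional set is therefore unavoidable.

*Example 2:* Let $b=4$. Adding the two equations gives $\delta^1+\delta^2=s(6-4s)$, from which one checks that

$$
P_k(\theta,t)=(\delta^1+\delta^2)(1+4t)^2-6\delta^k(1+4t)+4(\delta^k)^2
$$

is a relation for $x^k$. At a coexistence equilibrium, $\partial_tP_k(\theta,x^k)=8\delta^k(3-4s)$. This vanishes only if $s=3/4$, which forces $\delta^1+\delta^2=9/4$. Off that line (2) holds, so the coexistence equilibria are finitely many and nondegenerate. On it, $\delta^1=\delta^2=9/8$ gives the degenerate equilibrium $x^1=x^2=1/8$.

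## VI. Conclusion

We gave an elementary proof that the bivirus SIS model with HOI, under Assumptions 1 and 2, has finitely many equilibria, all nondegenerate, for generic healing rates or generic pairwise interaction strengths. Solving for the parameters turns the equilibria into fibers of rational maps. Counting monomials then yields a polynomial relation for each coordinate, and a relation of least degree gives finiteness and nondegeneracy together.

## Appendix

### Proof of Theorem 1

By Lemma 1, every coexistence equilibrium lies in $\mathcal X$. For each pair $(i,k)$, select a free parameter $y_i^k$ and let $u_i^k(x)$ be its coefficient in $f_i^k$:

- in setting (H), take $y_i^k=\delta_i^k$, so that $u_i^k=-x_i^k$;
- in setting (I), take any free entry $y_i^k=a_{ij}^k$ in row $i$ of $A^k$, so that $u_i^k=\beta_1^ks_ix_j^k$.

Write $\theta=(y,z)$, where $z$ lists the other free parameters, if any. Each $y_i^k$ occurs only in $f_i^k$, which is affine in it, and $u_i^k$ has no zero in $\mathcal X$. Hence, on $U=\mathcal X\times\mathbb R^{m-2n}$,

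$$
f=\operatorname{diag}(u(x))\,\big(y-\varphi(x,z)\big) \tag{4}
$$

for a rational map $\varphi$. Define $\Phi:U\to\mathbb R^m$ by $\Phi(x,z)=(\varphi(x,z),z)$. By (4), $x\in\mathcal X$ is an equilibrium for $\theta=(y,z)$ if and only if $(x,z)\in\Phi^{-1}(\theta)$. At such a point,

$$
J=-\operatorname{diag}(u(x))\,\frac{\partial\varphi}{\partial x},\qquad \det\Phi'=\det\frac{\partial\varphi}{\partial x},
$$

so $J$ is nonsingular exactly when $\Phi'$ is. Statement ii) of Lemma 3 now gives the theorem. $\square$

### Proof of Theorem 2

By Theorem 1, only the DFE and the boundary equilibria remain. At a point with $x^k=\mathbf 0$, equation (1) gives

$$
\frac{\partial f^k}{\partial x^{3-k}}=0,\qquad \frac{\partial f^k}{\partial x^k}=M^k:=-D^k+\beta_1^k\operatorname{diag}(s)A^k .
$$

For any fixed $s$, $\det M^k$ is a nonzero polynomial in the free parameters of virus $k$. In setting (H) it contains the term $(-1)^n\delta_1^k\cdots\delta_n^k$. In setting (I) it equals $\det(-D^k)\neq0$ when the free entries are zero.

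At the DFE, $s=\mathbf 1$ and $\det J=\det M^1\det M^2$, which is nonzero for generic $\theta$.

At a boundary equilibrium $(x^1,\mathbf 0)$, Lemma 1 gives $x^1\in(0,1)^n$, and

$$
\det J=\det\frac{\partial f^1}{\partial x^1}\cdot\det M^2 .
$$

Apply the construction in the proof of Theorem 1 to the $n$ equations $f^1(x^1,\mathbf 0)=\mathbf 0$. Now $y=(y_i^1)_{i\in[n]}$, the vector $z$ lists all other free parameters, including those of virus 2, and $U=(0,1)^n\times\mathbb R^{m-n}$. By statement ii) of Lemma 3, for generic $\theta$ these equilibria are finitely many, and the first factor is nonzero at each. The second factor is a nonzero polynomial $h(x^1,z)$. By statement i), for generic $\theta$ it vanishes at none of them.

The equilibria $(\mathbf 0,x^2)$ are treated by exchanging the viruses. $\square$
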